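# Sharp Variance Bounds for Averaging along the Gibbs Sampler of a k-DPP

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the intermediate states of the Gibbs sampler for a $k$-determinantal point process ($k$-DPP) are worth for estimation. For the stationary chain, we determine the asymptotic variance of every square-integrable statistic up to a factor $O(\log k)$, in terms of how well it can be predicted from a subset of the points. For projection DPPs in general position, we deduce that the interpolant of any square-integrable function has autocorrelation time at most $2H_k-1$ in $L^2$ norm, where $H_k$ is the harmonic number. This value is attained, while the optimal spectral gap gives only $2k-1$. Averaging interpolants along the chain approximates a function from any $k$-dimensional space using $k+T-1$ evaluations, with expected squared error within a factor $1+k(1+2\ln T)/T$ of the best possible. This is optimal up to the logarithm and a constant. We also give a version for general kernels and a simple nearly linear time algorithm for constant-accuracy electrical flows.

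## 1. Introduction

Determinantal point processes model repulsion between points (Macchi, 1975; Kulesza & Taskar, 2012). One of their oldest computational uses is to choose where to evaluate a function. Interpolation at the points of a suitable DPP gives an unbiased estimate of the least-squares fit (Ermakov & Zolotukhin, 1960). This fact underlies volume sampling for regression (Dereziński & Warmuth, 2017) and one form of DPP Monte Carlo (Gautier et al., 2019).

Formally, let $(\Omega,\mu)$ be a $\sigma$-finite measure space and let

$$L(x,y)=\sum_j\lambda_je_j(x)e_j(y).$$

Here the $e_j$ are real and orthonormal in $L^2(\mu)$, the sequence $\lambda_1\ge\lambda_2\ge\dots>0$ is summable with at least $k$ terms, and $L(x,x)<\infty$ for all $x$. This covers PSD matrices and continuous PSD kernels on compact domains. The $k$-DPP is the law $\pi$ of $X=(X_1,\dots,X_k)$ with density proportional to $\det L_X=\det[L(X_i,X_j)]$.

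If there are exactly $k$ terms and all $\lambda_j=1$, we call $\pi$ the *projection DPP* of $V=\operatorname{span}(e_1,\dots,e_k)$. It is in *general position* if $\det L_X>0$ for $\mu^k$-almost every $X$. This holds, for example, for polynomials on an open subset of $\mathbb R^d$.

Rezaei & Oveis Gharan (2019) showed that a Gibbs sampler, which replaces one point at a time, samples from $\pi$ in $\mathrm{poly}(k)$ steps. Their algorithm returns the last state and discards the others. We ask what the discarded states are worth. Consecutive states share $k-1$ points, so one expects that about $k$ steps are needed to match one independent sample. We show that for interpolation about $2\ln k$ steps suffice.

### 1.1. Results

A step of the Gibbs sampler picks a uniform slot $i\in[k]$ and redraws $X_i$ from its conditional law given the other points. We omit the lazy steps used by Rezaei & Oveis Gharan. The states are $X^0,X^1,\dots$, and **we assume $X^0\sim\pi$** unless stated otherwise. For a projection DPP, their sequential initialization produces exactly this start (Hough et al., 2006).

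A *statistic* is a symmetric square-integrable function $F$ of $X$ with values in a separable real Hilbert space. Write $\operatorname{Var}F=\mathbb E\|F-\mathbb EF\|^2$ and

$$\bar F_T=\frac1T\sum_{t=0}^{T-1}F(X^t),\qquad v(F)=\lim_{T\to\infty}T\operatorname{Var}\bar F_T,\qquad \tau(F)=\frac{v(F)}{\operatorname{Var}F}.$$

The *autocorrelation time* $\tau(F)$ is the number of steps that are worth one independent sample. Define also the autocovariance and the variance explained by $\ell$ points:

$$C(t)=\mathbb E\langle F(X^0)-\mathbb EF,\;F(X^t)-\mathbb EF\rangle,\qquad b_\ell=\operatorname{Var}\,\mathbb E[F\mid X_1,\dots,X_\ell].$$

Let $N_t$ be the number of slots not picked in the first $t$ steps. If all the picked slots were redrawn *jointly*, the autocovariance would be $\mathbb E\,b_{N_t}$. Our first result says that, summed over time, redrawing them one by one is at least as good. Let $H_k=\sum_{j\le k}1/j$.

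**Theorem 1.1.** *For every $k$-DPP, every statistic $F$ and every $\beta\in[0,1]$,*

$$\sum_{t\ge0}\beta^tC(t)\le\sum_{t\ge0}\beta^t\,\mathbb E\,b_{N_t}.\tag{1}$$

*Moreover,*

$$\max\Big\{b_k,\ \max_{1\le\ell<k}\frac{k(k-\ell)}{\ell}\,b_\ell\Big\}\le v(F)\le b_k+2k\sum_{\ell=1}^{k-1}\frac{b_\ell}{\ell}.\tag{2}$$

*The two sides of (2) differ by a factor of at most $1+2H_{k-1}$.*

For $f\in L^2(\mu)$ and a tuple $S$ of points, let $I_Sf=L(\cdot,S)L_S^{-1}f(S)$ be the kernel interpolant. For a projection DPP, $I_Xf$ is the unique element of $V$ that agrees with $f$ on $X$. We study the estimator

$$\bar f_T=\frac1T\sum_{t=0}^{T-1}I_{X^t}f,$$

which evaluates $f$ at no more than $k+T-1$ points. The following is our main result.

**Theorem 1.2.** *Consider the projection DPP of any $k$-dimensional space $V$, and let $\Pi$ be the orthogonal projection onto $V$. For every $f\in L^2(\mu)$ and $T\ge1$, we have $\mathbb E\bar f_T=\Pi f$ and*

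$$\mathbb E\|\bar f_T-\Pi f\|^2\le\frac kT\,\min\{2H_k-1,\ 1+2\ln T\}\;\|f-\Pi f\|^2.$$

*If the DPP is in general position and $f\notin V$, then $\tau(I_Xf)\le2H_k-1$.*

In general position, the average over $T$ independent DPP samples has error exactly $\frac kT\|f-\Pi f\|^2$ and costs $kT$ evaluations. Thus one new point does the work of $k$ new points, up to a logarithm. The bound concerns the total error of all $k$ coefficients, and a single coefficient can be slower (see Section 1.2).

The theorem is sharp for the Gibbs sampler and nearly sharp among all algorithms.

**Theorem 1.3.** *Let $k\ge1$.*

*(a) There are a projection DPP in general position and a function $f$ with $\tau(I_Xf)=2H_k-1$. On this instance, every update order fixed in advance has $\liminf_T T\operatorname{Var}\bar f_T\ge(2H_k-3)\operatorname{Var}(I_Xf)$.*

*(b) For each $T\ge1$ there is a $k$-dimensional space $V$ on a finite domain with the following property. If a randomized adaptive algorithm uses at most $k+T-1$ evaluations and its output satisfies $\mathbb E\|\tilde f-f\|^2\le\alpha\|f-\Pi f\|^2$ for all $f$, then $\alpha\ge k/(4T)$.*

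**Applications for Continuous $k$-DPPs.** For a kernel of arbitrary rank, such as a Gaussian kernel, the averaged interpolant competes with ridge regression. Define

$$\|h\|_L^2=\sum_j\frac{\langle h,e_j\rangle^2}{\lambda_j},\qquad \gamma=\min_{0\le p<k}\frac1{k-p}\sum_{j>p}\lambda_j,$$

where $h$ ranges over the closed span of the $e_j$.

**Theorem 1.4.** *For every $k$-DPP, every $f\in L^2(\mu)$ and every $T\ge1$,*

$$\mathbb E\|\bar f_T-f\|^2\le\Big(1+\frac{2k(1+\sqrt{H_k})^2}{T}\Big)\min_h\big\{\|f-h\|^2+\gamma\|h\|_L^2\big\}.$$

The estimator uses only conditional sampling, kernel values and values of $f$. It needs neither an eigendecomposition nor any smoothness of $f$.

**Applications for Discrete $k$-DPPs.** Consider a connected graph with $m\ge2$ edges, resistances $r_e>0$, and vertex demands summing to zero. Each spanning tree carries a unique flow that meets the demands. Averaging these flows along the Gibbs sampler gives the following.

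**Corollary 1.5.** *For $\epsilon\in(0,1]$, Algorithm 1 uses $O(m\log^2m/\epsilon)$ arithmetic operations and returns a flow that meets the demands exactly. With probability at least $0.9$, its energy $\sum_er_ef(e)^2$ is within a factor $1+\epsilon$ of the minimum.*

### 1.2. Comparison with Previous Work

The bounds of Rezaei & Oveis Gharan (2019) have since been made optimal. The spectral gap is at least $1/k$ (Anari et al., 2019), relative entropy contracts at the same rate (Cryan et al., 2021), and the mixing time is $O(k\log k)$ from any start (Anari et al., 2021). See Chen & Liu (2026) for recent gap bounds for more general down-up walks.

The gap gives $\tau(F)\le2k-1$, and no bound that is uniform over statistics can be better. To see this, let $V$ be spanned by the indicators of $k$ disjoint cells. The interpolation coefficient of one cell is refreshed with probability $1/k$ per step, so its autocorrelation time is $2k-1$. We know of no earlier bound below $2k-1$ for the full interpolant. Theorem 1.2 improves it exponentially.

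For approximation from $k+T-1$ point values with $T\le k$, we know of two earlier guarantees on the factor $\alpha$:

1. A single DPP sample gives $\alpha=k+1$ (Ermakov & Zolotukhin, 1960; Dereziński & Warmuth, 2017).
2. Randomized sparsification gives $\alpha=O(k^2/T^2)$ (Chkifa & Dolbeault, 2024).

By Pythagoras, Theorem 1.2 gives $\alpha=1+k(1+2\ln T)/T$. This improves on both when $1\ll T\ll k/\log k$. For example, at $T=\sqrt k$ it lowers $O(k)$ to $O(\sqrt k\log k)$. For larger budgets, other designs do at least as well (Chen & Price, 2019; Dereziński et al., 2022).

Corollary 1.5 does not beat the fastest Laplacian solvers, which also return potentials and depend only logarithmically on $1/\epsilon$. Its interest is its simplicity. The closest algorithm we know, that of Kelner et al. (2013), also pushes flow around cycles but needs a low-stretch spanning tree.

Our proofs borrow several ingredients. Lemma 3.1 is the standard comparison of up-down and down-up walks (Kaufman & Oppenheim, 2020; Anari et al., 2019). The new step is to invert this inequality at every level. The case $\ell=k$ of Lemma 4.1 is due to Ermakov & Zolotukhin (1960), and the other cases are close to formulas of Dereziński et al. (2020) for minimum-norm interpolation. Section 4.3 uses an identity of the kind in Ben-Tal & Teboulle (1990) and an estimate of Guruswami & Sinop (2012). Belhadji et al. (2020) analyze interpolation at a single $k$-DPP sample.

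## 2. Background

### 2.1. k-DPPs

For $u_1,\dots,u_m,w_1,\dots,w_m\in L^2(\mu)$, Andréief's identity states that

$$\int\det[u_a(x_i)]\,\det[w_b(x_i)]\,d\mu^m=m!\,\det[\langle u_a,w_b\rangle].\tag{3}$$

Let $s_m(M)$ be the $m$-th elementary symmetric function of the eigenvalues of $M$. For square-integrable $\psi:\Omega\to\ell^2$, combining (3) with the Cauchy–Binet formula gives

$$\int\det[\langle\psi(x_i),\psi(x_j)\rangle]\,d\mu^m=m!\;s_m\Big(\int\psi\psi^\top d\mu\Big).\tag{4}$$

Put $\varphi(x)=(\sqrt{\lambda_j}e_j(x))_j$, so that $L(x,y)=\langle\varphi(x),\varphi(y)\rangle$. Given $S=(X_1,\dots,X_\ell)$, let $\varphi_S(x)$ be the component of $\varphi(x)$ orthogonal to $\varphi(X_1),\dots,\varphi(X_\ell)$. By Schur's formula, the remaining points form the $(k-\ell)$-DPP with kernel $\langle\varphi_S(x),\varphi_S(y)\rangle$.

In the projection case, this conditional law is the projection DPP of $V_S=\{u\in V:u|_S=0\}$, and $S$ has density $\frac{(k-\ell)!}{k!}\det L_S$.

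We use the following known form of log-concavity.

**Lemma 2.1.** *Let $S=(X_1,\dots,X_\ell)$ with $\ell\le k-2$. For almost every $S$ and every conditionally square-integrable $h:\Omega\to\mathbb R$,*

$$\mathbb E[h(X_{\ell+1})h(X_{\ell+2})\mid S]\le\mathbb E[h(X_{\ell+1})\mid S]^2.$$

*Proof.* By truncation we may assume that $h$ is bounded. Put $m=k-\ell$. For small $|z|$, (4) gives

$$p(z):=\mathbb E\Big[\prod_{i>\ell}(1+zh(X_i))\,\Big|\,S\Big]=\frac{s_m(M_z)}{s_m(M_0)},\qquad M_z=\int(1+zh)\,\varphi_S\varphi_S^\top d\mu .$$

The function $s_m^{1/m}$ is concave on PSD matrices (Marcus & Lopes, 1957), and hence on PSD trace-class operators by approximation. Since $M_z$ is affine in $z$, we get $(p^{1/m})''(0)\le0$. This derivative equals $m-1$ times the left side of the claim minus the right side. ∎

### 2.2. Markov Chains and the Variance of Averages

Let $E_i$ denote conditional expectation given all points except $X_i$. The transition operator $P=\frac1k\sum_iE_i$ is an average of orthogonal projections. Hence it is PSD, and $C(t)\ge0$ for all $t$. Since $1-t/T\le(1-1/T)^t$, every $\beta\in[1-1/T,1]$ satisfies

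$$T\operatorname{Var}\bar F_T=C(0)+2\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)C(t)\le C(0)+2\sum_{t\ge1}\beta^tC(t).\tag{5}$$

By monotone convergence, $v(F)=C(0)+2\sum_{t\ge1}C(t)$.

We scale the Dirichlet form of a statistic $G$ as

$$\mathcal E(G)=k\langle G,(\mathrm{Id}-P)G\rangle=k\,\mathbb E\|G-E_kG\|^2 .$$

Inner products between statistics are taken in $L^2(\pi)$.

## 3. Gibbs Averages of General Statistics

In this section we prove Theorem 1.1. Apart from the final maximum in (2), each inequality is additive over the coordinates of $F$. We may therefore assume that $F$ is real, and also that $\mathbb EF=0$.

Let $\mathcal H_\ell$ be the space of symmetric, square-integrable, mean-zero functions of $(X_1,\dots,X_\ell)$, with $\mathcal H_0=\{0\}$. Let $D_\ell:\mathcal H_\ell\to\mathcal H_{\ell-1}$ be conditional expectation. Its adjoint is

$$(U_\ell h)(x_1,\dots,x_\ell)=\frac1\ell\sum_{i=1}^\ell h(x_{-i}),$$

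where $x_{-i}$ omits the $i$-th point. Put $A_\ell=\ell(\mathrm{Id}-U_\ell D_\ell)$. Then $A_1=\mathrm{Id}$ and $A_k=k(\mathrm{Id}-P)$.

**Lemma 3.1.** *For $2\le\ell\le k$, we have $\ell(\mathrm{Id}-D_\ell U_\ell)\succeq A_{\ell-1}$ and $A_\ell\succeq\mathrm{Id}$.*

*Proof.* Let $h\in\mathcal H_{\ell-1}$ and $R=(X_1,\dots,X_{\ell-2})$. Expanding the square and applying Lemma 2.1,

$$\ell\|U_\ell h\|^2=\|h\|^2+(\ell-1)\,\mathbb E[h(R,X_{\ell-1})h(R,X_\ell)]\le\|h\|^2+(\ell-1)\|D_{\ell-1}h\|^2 .$$

This is the first claim. If $A_{\ell-1}\succeq\mathrm{Id}$, it gives $\|U_\ell D_\ell\|=\|D_\ell U_\ell\|\le1-1/\ell$. The second claim follows by induction. ∎

### 3.1. The Upper Bound

Let $F_\ell=\mathbb E[F\mid X_1,\dots,X_\ell]$, so that $\|F_\ell\|^2=b_\ell$ and $D_\ell F_\ell=F_{\ell-1}$. Put $c=1-\beta$, $q_0=0$ and

$$q_\ell=\Big\langle F_\ell,\Big(c+\frac\beta kA_\ell\Big)^{-1}F_\ell\Big\rangle .$$

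The inverses exist by Lemma 3.1. Since $c+\frac\beta kA_k=\mathrm{Id}-\beta P$, the number $q_k$ is the left side of (1).

Fix $\ell\ge1$ and let $a=\beta\ell/k$. Multiplying out verifies the identity

$$(c+a)\,(c+a-aU_\ell D_\ell)^{-1}=\mathrm{Id}+a\,U_\ell\,(c+a-aD_\ell U_\ell)^{-1}D_\ell .$$

For $\ell\ge2$, Lemma 3.1 gives $c+a-aD_\ell U_\ell\succeq c+\frac\beta kA_{\ell-1}$, and inversion reverses this order. Evaluating the quadratic forms at $F_\ell$ yields

$$(c+a)\,q_\ell\le b_\ell+a\,q_{\ell-1}.\tag{6}$$

For $\ell=1$, (6) holds with equality because $A_1=\mathrm{Id}$.

The process $N_t$ is a Markov chain that moves from $\ell$ to $\ell-1$ with probability $\ell/k$ and otherwise stays. Let $Q_\ell$ be the expectation of $\sum_t\beta^tb_{N_t}$ when this chain starts at $\ell$. Since $b_0=0$, each $Q_\ell$ is finite and $Q_0=0$. Conditioning on the first step gives

$$(c+a)\,Q_\ell=b_\ell+a\,Q_{\ell-1}.$$

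Comparing with (6), we get $q_\ell\le Q_\ell$ by induction. This proves (1).

At $\beta=1$ the recursion reads $Q_\ell=Q_{\ell-1}+kb_\ell/\ell$. Therefore

$$\sigma(F)^2:=\langle F,A_k^{-1}F\rangle=\frac1k\sum_{t\ge0}C(t)\le\sum_{\ell=1}^k\frac{b_\ell}\ell.\tag{7}$$

As $v(F)=2k\sigma(F)^2-b_k$, this is the upper bound in (2).

### 3.2. The Lower Bound

Since $C(t)\ge0$, we have $v(F)\ge k\sigma(F)^2\ge b_k$. It remains to show that $b_\ell\le\frac{\ell}{k-\ell}\sigma(F)^2$ for $1\le\ell<k$.

Let $G=A_k^{-1}F$ and $G_i=G-E_iG$, so that $F=\sum_iG_i$. By symmetry, $d=\|G_i\|^2$ and $\rho=\langle G_i,G_j\rangle$ do not depend on the indices $i\ne j$. We have

$$\sigma(F)^2=kd,\qquad\|F\|^2=kd+k(k-1)\rho .$$

Since $A_k\succeq\mathrm{Id}$ gives $\sigma(F)^2\le\|F\|^2$, it follows that $\rho\ge0$.

For $i>\ell$ we have $\mathbb E[G_i\mid X_1,\dots,X_\ell]=0$. Hence $F_\ell$ is also the conditional expectation of $\sum_iw_iG_i$, where $w_i=1$ for $i\le\ell$ and $w_i=-\ell/(k-\ell)$ otherwise. These weights sum to zero, so

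$$b_\ell\le\Big\|\sum_iw_iG_i\Big\|^2=(d-\rho)\sum_iw_i^2\le d\,\frac{k\ell}{k-\ell}=\frac\ell{k-\ell}\,\sigma(F)^2 .$$

Finally, if $B$ is the left side of (2), then the right side is at most $B+2B\sum_{\ell<k}1/(k-\ell)=(1+2H_{k-1})B$. This completes the proof of Theorem 1.1. ∎

## 4. Gibbs Averages of Interpolants

### 4.1. Projection DPPs

The next lemma explains the gain. In general position, hiding $r$ of the $k$ points leaves at most a fraction $1/(r+1)$ of the variance of the interpolant predictable.

**Lemma 4.1.** *Consider the projection DPP of $V$. Let $g\perp V$ and $S=(X_1,\dots,X_\ell)$. Then $\mathbb EI_Xg=0$,*

$$\mathbb E[I_Xg\mid S]=I_Sg,\qquad\text{and}\qquad\mathbb E\|I_Sg\|^2\le\frac{\ell}{k-\ell+1}\|g\|^2 .$$

*The inequality is an equality in general position.*

*Proof.* When $L_S$ is invertible,

$$\|I_Sg\|^2=g(S)^\top L_S^{-1}g(S)=\frac{\det\big(L_S+g(S)g(S)^\top\big)-\det L_S}{\det L_S}.$$

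Multiply by the density $\frac{(k-\ell)!}{k!}\det L_S$ and integrate. The numerator is always nonnegative, so including the singular tuples can only increase the integral. In general position they form a null set.

The kernel $L(x,y)+g(x)g(y)$ has $k$ eigenvalues equal to $1$ and one equal to $\|g\|^2$. By (4),

$$\mathbb E\|I_Sg\|^2\le\frac{(k-\ell)!\,\ell!}{k!}\binom{k}{\ell-1}\|g\|^2=\frac\ell{k-\ell+1}\|g\|^2 .$$

Next let $\Delta(X)=\det[e_j(X_i)]$, and let $\Delta^j$ be the same determinant with $e_j$ replaced by $g$. By Cramer's rule, the $j$-th coefficient of $I_Xg$ is $\Delta^j/\Delta$. Its mean is $\frac1{k!}\int\Delta\,\Delta^j\,d\mu^k$, which vanishes by (3). Thus $\mathbb EI_Xg=0$.

Finally, condition on $S$. The remaining points $Y$ form the projection DPP of $V_S$. Writing $I'_Y$ for interpolation in $V_S$, we have

$$I_Xg=I_Sg+I'_Y(g-I_Sg),\tag{8}$$

because both sides lie in $V$ and agree with $g$ on $X$. Since $\langle L(\cdot,x),u\rangle=u(x)$ for $u\in V$, the function $I_Sg$ is orthogonal to $V_S$. So is $g$. By the previous paragraph applied to $V_S$, the last term in (8) has conditional mean zero. ∎

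*Proof of Theorem 1.2.* Put $g=f-\Pi f$ and $F=I_Xf-\Pi f=I_Xg$. Lemma 4.1 gives unbiasedness and $b_\ell\le\frac\ell{k-\ell+1}\|g\|^2$. By (5) and (2),

$$T\operatorname{Var}\bar F_T\le v(F)\le\Big(k+2k\sum_{\ell=1}^{k-1}\frac1{k-\ell+1}\Big)\|g\|^2=k(2H_k-1)\|g\|^2 .$$

In general position $\operatorname{Var}F=k\|g\|^2$, so $\tau(F)\le2H_k-1$.

For the bound in terms of $T$, consider the largest $j\ge0$ such that slots $1,\dots,j$ are all unpicked after $t$ steps. It counts the unpicked slots that precede every picked slot. Given $N_t$, the set of unpicked slots is uniform, so this count has conditional mean $N_t/(k-N_t+1)$. Computing its mean also from its tail probabilities gives

$$\mathbb E\,\frac{N_t}{k-N_t+1}=\sum_{j=1}^k\Big(1-\frac jk\Big)^t\le\frac k{t+1}.\tag{9}$$

The terms at $t=0$ on the two sides of (1) are equal. Taking $\beta=1-1/T$ in (5) and (1), we obtain

$$T\operatorname{Var}\bar F_T\le k\Big(1+2\sum_{t\ge1}\frac{\beta^t}{t+1}\Big)\|g\|^2\le k(1+2\ln T)\|g\|^2.\qquad∎$$

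### 4.2. Ratios of Determinants

Interpolation coefficients are ratios of determinants that differ in one function. When the determinants differ in two or more functions, the logarithm disappears.

Let $g_1,\dots,g_m$ be orthonormal and orthogonal to $V$. For $J\subseteq[k]$ of size $m$, let $\Delta^J$ be $\Delta$ with $(e_j)_{j\in J}$ replaced by $g_1,\dots,g_m$.

**Proposition 4.2.** *For a projection DPP in general position and $2\le m\le k$, the vector $W=(\Delta^J/\Delta)_J$ satisfies $\tau(W)\le\frac{m+1}{m-1}\le3$.*

*Proof.* By Cramer's rule, the entries of $W$ are, up to fixed signs, the coordinates of $I_Xg_1\wedge\dots\wedge I_Xg_m$. By (3), such a wedge has mean zero for any nonempty family of functions orthogonal to $V$. Insert (8) in each factor, expand, and apply this fact in $V_S$. Only one term survives, so the conditional mean given $S$ is $I_Sg_1\wedge\dots\wedge I_Sg_m$.

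Let $\Gamma=[g_a(X_i)]_{i\le\ell,\,a\le m}$. The squared norm of this conditional mean is $\det(\Gamma^\top L_S^{-1}\Gamma)$. This is the coefficient of $z^m$ in $\det(L_S+z\Gamma\Gamma^\top)/\det L_S$. By (4),

$$b_\ell=\binom k{\ell-m}\Big/\binom k\ell=\binom\ell m\Big/\binom{k-\ell+m}m .$$

We have $\frac k\ell\binom\ell m\le\binom km=b_k$ and $\sum_{r\ge1}\binom{r+m}m^{-1}=\frac1{m-1}$. Hence (2) gives $v(W)\le(1+\frac2{m-1})b_k$. ∎

### 4.3. General Kernels

*Proof of Theorem 1.4.* Draw a set $\Lambda$ of $k$ indices with probability proportional to $\lambda^\Lambda=\prod_{j\in\Lambda}\lambda_j$. Then draw $X$ from the projection DPP of $\operatorname{span}(e_j:j\in\Lambda)$. Write $\Delta_\Lambda$, $\Pi_\Lambda$, $I^\Lambda_X$ and $\mathcal E_\Lambda$ for the determinant, projection, interpolant and Dirichlet form of this projection DPP.

By Cauchy–Binet,

$$\det[L(X'_i,X_j)]=\sum_\Lambda\lambda^\Lambda\Delta_\Lambda(X')\Delta_\Lambda(X).$$

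Taking $X'=X$ shows that $X\sim\pi$ and that $\Pr(\Lambda\mid X)=\lambda^\Lambda\Delta_\Lambda(X)^2/\det L_X$. Now let $X'$ be $X$ with $X_i$ replaced by $x$, multiply by $f(X_i)/\det L_X$, and sum over $i$. Cramer's rule on both sides gives

$$I_Xf=\mathbb E[I_X^\Lambda f\mid X].\tag{10}$$

By Lemma 4.1, $I_Xf$ is therefore square-integrable, with mean $f^\circ=\mathbb E\,\Pi_\Lambda f$. Put

$$R=\mathbb E\|f-\Pi_\Lambda f\|^2=\|f-f^\circ\|^2+\mathbb E\|\Pi_\Lambda f-f^\circ\|^2 .$$

Let $F=I_Xf-f^\circ$, $G=A_k^{-1}F$ and $\sigma=\sigma(F)$, so that $\sigma^2=\langle F,G\rangle=\mathcal E(G)$. By (10),

$$\sigma^2=\mathbb E\langle\Pi_\Lambda f-f^\circ,G(X)\rangle+\mathbb E\langle I^\Lambda_Xf-\Pi_\Lambda f,G(X)\rangle .$$

The first term is at most $\sqrt R\,\sigma$, since $\mathbb E\|G\|^2\le\mathcal E(G)$ by Lemma 3.1.

For the second term, condition on $\Lambda$. Cauchy–Schwarz for the form $\mathcal E_\Lambda$, together with (7) and Lemma 4.1, bounds the conditional expectation by

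$$\sqrt{H_k}\;\|f-\Pi_\Lambda f\|\;\sqrt{\mathcal E_\Lambda(G)} .$$

Conditioning on $\Lambda$ can only reduce an expected conditional variance, so $\mathbb E\,\mathcal E_\Lambda(G)\le\mathcal E(G)$. The second term is thus at most $\sqrt{H_kR}\,\sigma$.

Hence $\sigma^2\le(1+\sqrt{H_k})^2R$. Adding the squared bias and using (5),

$$\mathbb E\|\bar f_T-f\|^2\le R+\frac{2k}T(1+\sqrt{H_k})^2R .$$

It remains to bound $R$. Let $s_m^{(j)}$ be the $m$-th elementary symmetric function of the eigenvalues other than $\lambda_j$. Every set of $k$ indices contains at least $k-p$ indices above $p$, so

$$(k-p)\,s_k^{(j)}\le s_{k-1}^{(j)}\sum_{i>p}\lambda_i .$$

Thus $s_k^{(j)}\le\gamma s_{k-1}^{(j)}$, and

$$\Pr(j\notin\Lambda)=\frac{s_k^{(j)}}{s_k^{(j)}+\lambda_js_{k-1}^{(j)}}\le\frac\gamma{\gamma+\lambda_j}.$$

If $f_\perp$ is the part of $f$ orthogonal to every $e_j$, we conclude that

$$R\le\|f_\perp\|^2+\sum_j\frac{\gamma}{\gamma+\lambda_j}\langle f,e_j\rangle^2=\min_h\big\{\|f-h\|^2+\gamma\|h\|_L^2\big\}.\qquad∎$$

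## 5. A Simple Algorithm for Electrical Flows

In this section we prove Corollary 1.5. Let the graph have $n$ vertices and put $k=m-n+1$. We assume $k\ge1$, since otherwise the feasible flow is unique.

> **Algorithm 1.** Averaging tree flows
>
> An *exchange* adds a uniformly random non-tree edge to the current spanning tree. It then deletes an edge $e$ of the resulting cycle, possibly the new one, with probability proportional to $r_e$.
>
> 1. Start from any spanning tree and perform $O(k\log(2k))$ exchanges.
> 2. Route the demands on the current tree, obtaining a flow $f_0$. Set $T=\lceil40kH_k/\epsilon\rceil$.
> 3. For $t=1,\dots,T-1$, perform an exchange. Obtain $f_t$ from $f_{t-1}$ by pushing flow around the cycle until the deleted edge carries none.
> 4. Return $\frac1T\sum_{t<T}f_t$.

**Correctness of the algorithm.** Orient the edges arbitrarily. Let $\Omega$ be the edge set with $\mu(e)=r_e$, so that energy is the squared norm. Let $V$ be the $k$-dimensional space of circulations.

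In a basis of fundamental cycles, the minor indexed by $X$ is $\pm1$ if the complement of $X$ is a spanning tree, and is $0$ otherwise. So the projection DPP of $V$ picks the complement $X$ of a spanning tree with probability proportional to $\prod_{e\in X}r_e$. A Gibbs step is exactly an exchange.

Let $f$ be any flow that meets the demands. Then $f-I_Xf$ is the tree flow, and $f^*=f-\Pi f$ is the flow of minimum energy. The unbiasedness in Theorem 1.2 is here Kirchhoff's classical formula for $f^*$.

The output of the algorithm is $f-\bar f_T$. It meets the demands, and its energy is $\|f^*\|^2+\|\bar f_T-\Pi f\|^2$. From a stationary start, Theorem 1.2 bounds the expected excess by $\epsilon\|f^*\|^2/20$. By Markov's inequality, the failure probability is at most $1/20$.

From any state in the support of a discrete $k$-DPP, the chain is within total variation distance $\delta$ of $\pi$ after $O(k\log(k/\delta))$ steps (Anari et al., 2021, Theorem 1). So using Step 1 in place of a stationary start adds at most $1/20$ to the failure probability.

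**Running time.** Dynamic trees (Sleator & Tarjan, 1983) perform a weighted exchange in $O(\log m)$ amortized time, as in Anari et al. (2021). At the same cost, they can read the flow on an edge and add a constant flow along a tree path. The output equals

$$f_0+\sum_{t=1}^{T-1}\Big(1-\frac tT\Big)(f_t-f_{t-1}),$$

and each difference is a multiple of the current cycle. We therefore store two flows, $f_t$ and this partial sum, and update each along one path and one extra edge per step. The total cost is $O(m\log^2m/\epsilon)$. ∎

## 6. Lower Bounds

### 6.1. An Exactly Solvable Instance

*Proof of Theorem 1.3(a).* Let $\Omega=\mathbb R^k\times\mathbb R$ carry the standard Gaussian measure, and write its points as $(x,\xi)$. Let $V$ consist of the linear functions of $x$, and let $f(x,\xi)=\xi$. The DPP is in general position, $\Pi f=0$ and $\|f\|=1$.

Fix a sequence of updates that picks exactly $r$ distinct slots. Let $w$ and $w'$ be the coefficient vectors of the interpolant before and after these updates. We claim that

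$$\mathbb E\langle w,w'\rangle=\frac{k-r}{r+1}.\tag{11}$$

We induct on $k\ge r$. The labels $\xi$ are independent standard Gaussians, independent of the whole trajectory of the $x$'s. Also $w=\sum_i\xi_ix_i^*$, where $(x_i^*)$ is the basis dual to $(x_i)$. Only unpicked slots keep their labels, so

$$\mathbb E\langle w,w'\rangle=\sum_{i\text{ unpicked}}\mathbb E\langle x_i^*,x_i'^{\,*}\rangle .$$

This is zero when $k=r$, which is the base case.

For $k>r$, condition on an unpicked $x_i$ and rotate so that it points along the last axis. Write the other vectors as $x_j=(y_j,\eta_j)\in\mathbb R^{k-1}\times\mathbb R$. The squared determinant is $|x_i|^2\det(y_j)_{j\ne i}^2$. Hence the pairs $(y_j,\eta_j)$ evolve as the stationary chain of the same instance in dimension $k-1$, with labels $\eta_j$.

Let $u$ and $u'$ be the coefficient vectors of that smaller instance before and after the updates. Then $x_i^*=(-u,1)/|x_i|$ and $x_i'^{\,*}=(-u',1)/|x_i|$. The vector $x_i$ has density $|x|^2/k$ with respect to the Gaussian measure, so $\mathbb E|x_i|^{-2}=1/k$. By induction,

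$$\mathbb E\langle w,w'\rangle=\frac{k-r}k\Big(1+\frac{k-1-r}{r+1}\Big)=\frac{k-r}{r+1}.$$

This proves (11).

For the random scan, (11) and (9) give $C(t)=\sum_{j=1}^k(1-j/k)^t$. Thus $C(0)=k$ and $\sum_{t\ge0}C(t)=kH_k$, so $\tau=2H_k-1$.

For any fixed order, $t$ consecutive steps pick at most $t$ slots. By (11), every covariance at lag $t$ is at least $\max(k-t,0)/(t+1)$. Therefore

$$\liminf_{T\to\infty}T\operatorname{Var}\bar f_T\ge k+2\sum_{t=1}^{k-1}\frac{k-t}{t+1}=2(k+1)H_k-3k\ge k(2H_k-3).\qquad∎$$

### 6.2. Arbitrary Algorithms

*Proof of Theorem 1.3(b).* Let $n=k+2T$ and $\Omega=\mathbb Z_n$ with counting measure. Let $V^\perp$ be spanned by the sines and cosines of frequencies $1,\dots,T$. Then $\dim V=k$, and every diagonal entry of $\mathrm{Id}-\Pi$ equals $2T/n$.

Draw $f$ from the centered Gaussian law with inverse covariance $\frac2n\Pi+(\mathrm{Id}-\Pi)$. Then $\mathbb E\|f-\Pi f\|^2=2T$. The diagonal entries of the inverse covariance are at most $2(T+1)/n$. So the variance of $f(x)$ given all the other values is at least $n/(2(T+1))$.

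The event that $x$ is never queried, and the output on that event, are determined by the other values of $f$ and the algorithm's randomness. Hence

$$\mathbb E\big(\tilde f(x)-f(x)\big)^2\ge\Pr(x\text{ is not queried})\cdot\frac n{2(T+1)} .$$

At least $T+1$ points are not queried. Summing over $x$ gives $\mathbb E\|\tilde f-f\|^2\ge n/2$, and so $\alpha\ge n/(4T)\ge k/(4T)$. ∎

## 7. Conclusion and Future Directions

We showed that the value of a Gibbs step for a statistic is determined, up to a logarithm, by how predictable the statistic remains when some points are hidden. For interpolation at a projection DPP in general position, $2H_k-1$ steps are always worth a full independent sample, and this constant is exact.

Two questions remain open. The first concerns the smooth linear statistics used for DPP Monte Carlo by Bardenet & Hardy (2020). Theorem 1.1 reduces their autocorrelation time to the static quantities $b_\ell$, but we have not been able to estimate these, even for the circular unitary ensemble. The second is whether a chain that changes one point per step can avoid the logarithm in Theorem 1.2. By Theorem 1.3(a), a different fixed order of Gibbs updates does not suffice.
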